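\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Acc}{\mathrm{Acc}}

\title{The Price of Nonlinear Coupling in Saddle-Point Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the first-order oracle complexity of smooth strongly-convex-strongly-concave saddle-point problems. If $\kappa_1,\kappa_2$ are the condition numbers of the two players and $\kappa_{12}$ is that of their coupling, the complexity is
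$$\Theta\Big(\big(\sqrt{\kappa_1}+\sqrt{\kappa_2}+\kappa_{12}+(\kappa_1\kappa_2)^{1/4}\sqrt{\kappa_{12}}\,\big)\log(1/\epsilon)\Big).$$
The first three terms form the lower bound of Zhang, Hong and Zhang \cite{ZHZ}, who left open whether it can be attained. We prove that it cannot: the fourth term is necessary, even for randomized algorithms. General coupling is therefore polynomially harder than bilinear coupling. Next, we show that a version of Optimistic Mirror Descent matches the bound with no additional logarithmic factors. We then transfer both results to convex-concave problems on bounded sets.
\end{abstract}

\section{Introduction}

A saddle point of a convex-concave function can be found by letting two online learners play against each other. Rakhlin and Sridharan \cite{RS} observed that smoothness of the payoff makes each learner's next gradient predictable, and recovered in this way the $1/T$ rate of Mirror Prox \cite{Nem}. The idea has since been carried as far as constant regret in general-sum games \cite{ALM,LFO}. One basic question about the original setting has remained open. The assumptions in \cite[Corollary 5]{RS} distinguish the sensitivity of a player's gradient to her own move from its sensitivity to the move of her opponent, but the conclusion involves only the largest of these constants. What is the correct dependence on each of them?

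There is a natural guess. A single player minimizing a smooth function can use acceleration and converge at the rate $1/T^2$, so the $1/T$ term should involve the coupling alone. This is true when the coupling is bilinear \cite{CLO,Nes05}, and the known lower bounds \cite{IAGM,OX,ZHZ} have exactly this additive form. For general coupling, a line of algorithms \cite{LJJ,WL,KG} has narrowed the gap to these bounds without closing it.

Our main result is that the guess is false. We construct problems in which the cost of handling one's own curvature must be paid again at every step of the interaction, so that the two costs multiply. For example, if both players have condition number $\kappa$ and the coupling has condition number $\sqrt\kappa$, then order $\kappa^{1/2}\log(1/\epsilon)$ gradients suffice under bilinear coupling, while order $\kappa^{3/4}\log(1/\epsilon)$ are needed in general. The bound holds for all randomized algorithms, in polynomial dimension. It shows that the method of Wang and Li \cite{WL} is optimal up to logarithmic factors.

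Second, we remove these factors. The algorithm is Optimistic Mirror Descent in which each player predicts her whole next loss function, and takes a fixed number of accelerated steps on it.

Finally, we treat problems without strong convexity. On Euclidean balls of radius $R$, with own smoothness $H$ and coupling smoothness $H_{12}\le H$, the number of gradients needed to reach a small duality gap $\epsilon$ is of order $\sqrt{HH_{12}}\,R^2/\epsilon$.

\section{Structured Optimization with Three Smoothness Constants}

Let $\F,\X\subseteq\reals^d$ be closed convex sets, and let $\norm{\cdot}$ be the Euclidean norm. We consider
$$\min_{f\in\F}\ \max_{x\in\X}\ \phi(f,x),$$
where Player I chooses $f$ and Player II chooses $x$. The function $\phi:\reals^d\times\reals^d\to\reals$ is differentiable, $\mu_1$-strongly convex in $f$ and $\mu_2$-strongly concave in $x$. For positive constants $H_1,H_2,H_{12}$ it satisfies
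\begin{equation}\label{eq:smooth}
\begin{aligned}
\norm{\nabla_f\phi(f,x)-\nabla_f\phi(g,y)}&\le H_1\norm{f-g}+H_{12}\norm{x-y},\\
\norm{\nabla_x\phi(f,x)-\nabla_x\phi(g,y)}&\le H_{12}\norm{f-g}+H_2\norm{x-y}.
\end{aligned}
\end{equation}
An algorithm knows the sets and the five constants. A query is any point $z=(f,x)\in\reals^d\times\reals^d$, and the answer is $(\phi(z),\nabla\phi(z))$. Distance to the saddle point $z^*=(f^*,x^*)$ is measured in the norm $\norm{z}_\mu^2=\mu_1\norm{f}^2+\mu_2\norm{x}^2$. Define
\begin{equation}\label{eq:kappa}
\kappa_1=\frac{H_1}{\mu_1},\qquad \kappa_2=\frac{H_2}{\mu_2},\qquad \kappa_{12}=\frac{H_{12}}{\sqrt{\mu_1\mu_2}},\qquad
\K=\sqrt{\kappa_1}+\sqrt{\kappa_2}+\kappa_{12}+(\kappa_1\kappa_2)^{1/4}\sqrt{\kappa_{12}}\ .
\end{equation}
These quantities, as well as $\norm{\cdot}_\mu$, are unchanged if $f$ and $x$ are rescaled by positive factors.

Zhang, Hong and Zhang \cite{ZHZ} proved that deterministic algorithms need
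\begin{equation}\label{eq:old}
\Omega\big((\sqrt{\kappa_1}+\sqrt{\kappa_2}+\kappa_{12})\log(1/\epsilon)\big)
\end{equation}
queries to reach accuracy $\epsilon$ as $\epsilon\to0$; see also \cite{IAGM}. Their hard functions are quadratic. The bound is attained when $\phi$ is the sum of a function of $f$, a function of $x$ and a bilinear form \cite{JST,KGR,THO}. For general $\phi$, Lin, Jin and Jordan \cite{LJJ} obtained the rate $(\sqrt{\kappa_1\kappa_2}+\kappa_{12})\log(1/\epsilon)$ up to logarithmic factors, which Kovalev and Gasnikov \cite{KG} later removed. Wang and Li \cite{WL} obtained $\K\log(1/\epsilon)$ times a factor polylogarithmic in the condition numbers. (We state these upper bounds after rescaling so that $H_1=H_2$.) To our knowledge, no lower bound larger than \eqref{eq:old} has been proved before.

The fourth term of $\K$ is the largest precisely when $\kappa_{12}$ lies between $\max\{\sqrt{\kappa_1/\kappa_2},\sqrt{\kappa_2/\kappa_1}\}$ and $\sqrt{\kappa_1\kappa_2}$. We show that it is then unavoidable.

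\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $C\ge1$ such that the following holds. Suppose $0<\epsilon\le10^{-5}$ and
\begin{equation}\label{eq:regime}
C\max\Big\{\sqrt{\kappa_1/\kappa_2},\sqrt{\kappa_2/\kappa_1}\Big\}\ \le\ \kappa_{12}\ \le\ \sqrt{\kappa_1\kappa_2}\ .
\end{equation}
Then, for some $d\le(\kappa_1\kappa_2/\epsilon)^{C}$, there is a distribution over functions $\phi$ as above, with $\F=\X=\reals^d$ and $\norm{z^*}_\mu=1$, on which every randomized algorithm making at most $c\,\K\log(1/\epsilon)$ queries returns a point $\hat z$ with $\norm{\hat z-z^*}_\mu>\epsilon$ with probability at least $9/10$.
\end{theorem}

When \eqref{eq:regime} fails, $\K$ is within a constant factor of its first three terms, and \eqref{eq:old} applies. Theorem~\ref{thm:upper} below gives an upper bound for all values of the parameters. Hence, for $\kappa_1,\kappa_2\ge2$ and small $\epsilon$, the deterministic dimension-free complexity is $\Theta(\K\log(1/\epsilon))$ in every regime. Under \eqref{eq:regime}, so is the randomized one.

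\section{A Lower Bound for General Coupling}

Lower bounds for gradient methods are usually built from chains: the coordinates are ordered so that each query uncovers only one more of them \cite{NY,Nes04,CDHS}. The term $\kappa_{12}$ in \eqref{eq:old} comes from a bilinear chain of scalars $s_1,s_2,\ldots$, owned alternately by the two players. We call these scalars \emph{signals}. We attach to each signal a block of coordinates that takes $\ell$ queries to explore, where $\ell^2\approx\sqrt{H_1H_2}/H_{12}$. The difficulty is to stop the algorithm from exploring many blocks at once.

To this end we optimize the signals out of the problem, so that the algorithm can move them only through the blocks. A solved block then carries a signal at no cost, while a partly explored block damps it, whatever values the algorithm gives to the coordinates it knows.

\subsection{A Single Block}

Fix an integer $\ell\ge1$. For $w=(w_0,\ldots,w_{2\ell})\in\reals^{2\ell+1}$, let
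$$u=w_0,\qquad v=\frac1{\sqrt\ell}\sum_{k=\ell+1}^{2\ell}w_k,\qquad Q(w)=12\ell^2\Big[\Big(w_1-\frac{w_0}{\sqrt\ell}\Big)^2+\sum_{k=2}^{2\ell}(w_k-w_{k-1})^2\Big].$$
Here $Q$ is the usual quadratic chain, $u$ is its entrance, and $v$ reads its far half. The vector $w^\circ=(1,\ell^{-1/2},\ldots,\ell^{-1/2})$ has $Q=0$, $u=v=1$ and $\norm{w^\circ}^2=3$. Writing $t_+=\max\{t,0\}$, define
\begin{equation}\label{eq:h}
h(w,s)=Q(w)+\psi(u,v,s),\qquad \psi(u,v,s)=3(s-u)^2+\tfrac12(2u-s-4v)_+^2-2(2u-s-v)_+^2\ .
\end{equation}
Despite its last term, $h$ is convex, and it vanishes on the ray $\{(sw^\circ,s):s\ge0\}$. At $v=0$ the derivatives of the last two terms in $v$ cancel, so the gradient does not reveal the far half. At the same time, $\partial_sh\ge3s$ at $v=0$ for every $u$. This is the damping.

Against randomized algorithms, these properties must survive small perturbations of the unexplored coordinates. A slight modification of $h$ achieves this.

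\begin{lemma}\label{lem:block}
Let $\rho>0$ and $\delta=\rho/(3000\ell^4)$. There is a convex function $B:\reals^{2\ell+1}\times\reals\to[0,\infty)$ with $160\ell^2$-Lipschitz gradient such that:
\begin{enumerate}
\item[(a)] $B$ is $1$-strongly convex in $s$, $\partial_sB$ is $61$-Lipschitz in $w$, and $\nabla_wB$ is $61$-Lipschitz in $s$.
\item[(b)] $B(sw^\circ,s)\le30\rho^2$ for all $s\ge0$.
\item[(c)] If $|w_k|\le\delta$ for all $k>\ell$, then $\partial_sB(w,s)\ge3s-4\rho$.
\item[(d)] Let $0\le i\le\ell$. On the set where $|w_k|\le\delta$ for all $k\ge i$, the value $B(w,s)$ depends only on $w_0,\ldots,w_i$ and $s$. On the set where $|w_k|\le\delta$ for all $k$, the value $B(w,0)$ is constant.
\end{enumerate}
\end{lemma}

The curvature in $w$ is of order $\ell^2$, but the constants in (a) do not depend on $\ell$. This is what keeps the coupling weak.

\subsection{A Chain of Blocks}

Let $\mu_1,\mu_2\in(0,1/50]$ and $n\ge3$. For any integer $j$, let $\mu_j$ stand for $\mu_1$ if $j$ is odd and for $\mu_2$ if $j$ is even. Set
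$$\gamma=8\sqrt{\mu_1\mu_2},\qquad a_j=\frac{e^{-\gamma j}}{\sqrt{\mu_j}},\qquad \beta_j=\min\Big\{1,\frac{n+1-j}{3}\Big\},\qquad \rho=\frac18\min_{1\le j\le n}\mu_ja_j,$$
and take $B$ and $\delta$ from Lemma~\ref{lem:block}. From now on, $w=(w^1,\ldots,w^n)$ is a list of $n$ blocks, $a=(a_1,\ldots,a_n)$, and $s$ ranges over the box $S=\prod_{j=1}^n[0,a_j]$. By convention, $s_j=a_j$ for $j\le0$ and $s_j=0$ for $j>n$. For numbers $\tau_j$ to be chosen, define
\begin{equation}\label{eq:chain}
\Gamma(w,s)=\sum_{j=1}^n(-1)^{j+1}\Big[B(w^j,s_j)+\tau_js_j-\beta_js_{j-1}s_j+\tfrac19s_{j-3}s_j\Big],\qquad
\phi_0(w)=\min_{s_{\rm odd}}\ \max_{s_{\rm even}}\ \Gamma(w,s).
\end{equation}
Player I owns the odd blocks and Player II the even ones.

In this chain, signal $j$ excites signal $j+1$ and inhibits signal $j+3$. Two partly explored blocks in a row reduce a signal by a factor of at least $9$, and the inhibition cancels the remainder. All later signals are then exactly zero. The weights $\beta_j$ serve only to end the chain.

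For $t=k\ell+i$ with $0\le i<\ell$, let $I_t$ consist of all coordinates of blocks $1,\ldots,2k$, together with coordinates $0,\ldots,i-1$ of blocks $2k+1$ and $2k+2$. In particular, $I_0=\emptyset$. Let $P_t$ be the projection that sets the coordinates outside $I_t$ to zero.

\begin{lemma}\label{lem:chain}
The numbers $\tau_j$ can be chosen so that the following hold.
\begin{enumerate}
\item[(a)] $\phi_0$ is convex in the odd blocks and concave in the even blocks. It satisfies \eqref{eq:smooth} with $H_1=H_2=4000\ell^2$ and $H_{12}=4000$, and $\norm{\nabla\phi_0(0)}\le61\norm{a}$.
\item[(b)] The function $\phi_0(w)+\sum_j(-1)^{j+1}\frac{\mu_j}2\norm{w^j}^2$ has a stationary point $w_*$ with $a_j/22\le\norm{w_*^j}\le2a_j$ for all $j$.
\item[(c)] Let $0\le t<\ell\lfloor n/2\rfloor$. If all coordinates of $w$ outside $I_t$ are at most $\delta$ in absolute value, then $\phi_0(w)=\phi_0(P_{t+1}w)$.
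\end{enumerate}
\end{lemma}

By (b), the solution decays by a constant factor over $1/\gamma\approx\kappa_{12}$ blocks. By (c), every two blocks cost $\ell$ queries. The product $\ell\kappa_{12}$ is the fourth term of $\K$. To deduce Theorem~\ref{thm:lower}, we hide the coordinates by a random rotation, as in \cite{WS}, and handle distant queries by a smooth retraction, as in \cite{CDHS}.

\section{Optimistic Mirror Descent with Predictable Functions}

We now turn to the upper bound. In \cite{RS}, Player I keeps a primary sequence $f_t$ and a secondary sequence $g_t$, Player II keeps $x_t$ and $y_t$, and Player I predicts her next gradient by $\nabla_f\phi(g_{t-1},y_{t-1})$. The error of this prediction involves both $H_1$ and $H_{12}$. If she instead predicts the function $\phi(\cdot,x_t)$ by $\phi(\cdot,y_{t-1})$, the error involves only $H_{12}$. Each update then becomes a small optimization problem. As in gradient sliding \cite{Lan}, it need not be solved accurately, and the following form of Nesterov's method \cite{Nes05,Tseng} is enough.

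\begin{lemma}\label{lem:acc}
Let $G:\reals^d\to\reals$ be convex with $H$-Lipschitz gradient, let $g\in\reals^d$ and $\lambda>0$. There is a procedure $\Acc_\F(G,g,\lambda)$ that uses $\lceil2\sqrt{H/\lambda}\rceil$ gradients of $G$ and returns a pair $(f,g^+)\in\F\times\F$ such that, for all $p\in\F$,
$$G(f)-G(p)\le\lambda\big(\norm{p-g}^2-\norm{p-g^+}^2\big)-\frac\lambda2\norm{f-g}^2\ .$$
\end{lemma}

Set $\lambda=3H_{12}+2\mu_2$. Starting from any $g_0,y_0\in\reals^d$, the players proceed as follows.

\begin{center}
\fbox{\begin{minipage}{.93\columnwidth}
On round $t=1,\ldots,N$:
\begin{align*}
&\text{Play}&(f_t,\,\cdot\,)&=\Acc_\F\big(\phi(\cdot,y_{t-1}),\ g_{t-1},\ \lambda\big)\\
&&(x_t,\,\cdot\,)&=\Acc_\X\big(-\phi(g_{t-1},\cdot),\ y_{t-1},\ \lambda\big)\\
&\text{Update}&(f'_t,g_t)&=\Acc_\F\big(\phi(\cdot,x_t),\ g_{t-1},\ 3\lambda\big)\\
&&(x'_t,y_t)&=\Acc_\X\big(-\phi(f_t,\cdot)-\tfrac{\mu_2}2\norm{\cdot-x_t}^2,\ y_{t-1},\ 3\lambda\big)
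\end{align*}
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:play}
Allow $\mu_1,\mu_2\ge0$, and let $\bar f,\bar x$ be the averages of $f_1,\ldots,f_N$ and $x_1,\ldots,x_N$. For all $f\in\F$ and $x\in\X$,
$$\phi(\bar f,x)-\phi(f,\bar x)+\frac{\mu_2}2\norm{x-\bar x}^2\le\frac{3\lambda}N\Big(\norm{f-g_0}^2-\norm{f-g_N}^2+\norm{x-y_0}^2\Big).$$
\end{lemma}

As in \cite{RS}, the negative terms in the regret of each player pay for the prediction errors of the other. Take $\mu_2=0$ and $H=\max\{H_1,H_2,H_{12}\}$. A round costs $\cO(\sqrt{H/H_{12}})$ gradients, so Lemma~\ref{lem:play} replaces the rate $H/T$ of \cite[Corollary 5]{RS} by $\sqrt{HH_{12}}/T$ in the Euclidean setting.

When the two players are conditioned differently, we add momentum for one of them, following \cite{LJJ,WL}. Related outer loops that avoid logarithmic losses appear in \cite{CJJS,KG,LL}. Rescale so that $H_1=H_2$, and exchange the players if needed so that $\mu_1\le\mu_2$. Let $\alpha_1=1$, and define $\alpha_k\in(0,1)$ for $k\ge2$ by $(1-\alpha_k)/\alpha_k^2=1/\alpha_{k-1}^2$. Start from $z^0=(f^0,x^0)\in\F\times\X$ and $p^0=f^0$. In epoch $k$, run the dynamics above for $N=\lceil72\lambda/\mu_2\rceil$ rounds, with
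\begin{equation}\label{eq:epoch}
g_0=(1-\alpha_k)f^{k-1}+\alpha_kp^{k-1},\quad y_0=x^{k-1},\qquad\text{and set}\quad (f^k,x^k)=(\bar f,\bar x),\quad p^k=p^{k-1}+\frac{g_N-g_0}{\alpha_k}\ .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\mu_1,\mu_2>0$ and $0<\epsilon\le1/2$. The procedure \eqref{eq:epoch}, restarted from its current point $(f^k,x^k)$ every $\lceil4\sqrt{\mu_2/\mu_1}\rceil$ epochs, finds $\hat z$ with $\norm{\hat z-z^*}_\mu\le\epsilon\norm{z^0-z^*}_\mu$ using $\cO(\K\log(1/\epsilon))$ queries.
\end{theorem}

\section{Convex-Concave Problems}

Without strong convexity, we measure accuracy by the duality gap $\sup_{x\in\X}\phi(\hat f,x)-\inf_{f\in\F}\phi(f,\hat x)$.

\begin{corollary}\label{cor:cc}
Let $\F,\X$ be balls of radii $R_1,R_2$ about the origin, and consider convex-concave functions satisfying \eqref{eq:smooth}. Define $\K$ as in \eqref{eq:kappa} from
$$\kappa_1=H_1R_1^2/\epsilon,\qquad\kappa_2=H_2R_2^2/\epsilon,\qquad\kappa_{12}=H_{12}R_1R_2/\epsilon,$$
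and assume $\kappa_1,\kappa_2\ge1$. Then $\cO(\K)$ queries suffice to reach duality gap $\epsilon$. If \eqref{eq:regime} holds with a large enough absolute constant in place of $C$, then every randomized algorithm that reaches duality gap $\epsilon$ with probability $1/2$, in every dimension, needs
$$\Omega(\K)=\Omega\Big(\frac{(H_1H_2)^{1/4}\sqrt{H_{12}}\ R_1R_2}{\epsilon}\Big)$$
queries.
\end{corollary}

For fixed constants with $H_{12}\le\sqrt{H_1H_2}$, condition \eqref{eq:regime} holds for all small $\epsilon$. Thus the rate
$$\frac{H_1R_1^2+H_2R_2^2}{T^2}+\frac{H_{12}R_1R_2}{T}$$
suggested by the bilinear case is not achievable in general.

\section{Discussion}

The lower bound relies on the oracle seeing $\phi$ as a whole. Jin, Sidford and Tian \cite{JST} obtain additive rates when the separable parts and a smooth convex-concave coupling come with separate oracles. By identity \eqref{eq:convex} below, the chain built from $h$ has such a decomposition. However, the gradient of each part exposes the direction $v$, and the exposure cancels only in the sum.

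We leave three questions open. The first concerns H\"older exponents below one, which \cite{RS} also consider. Our chain is a sum over many blocks, and H\"older constants, unlike Lipschitz constants, grow with the number of summands. The second concerns other geometries; on the simplex, even bilinear games admit rates faster than $1/T$ \cite{KOS}. Finally, the Hessians of our hard functions change abruptly, whereas quadratic problems obey the additive bound. It would be interesting to know how the complexity moves between the two as a function of the Lipschitz constant of the Hessian.

\appendix
\section*{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:block}}]
We first study the function $h$ of \eqref{eq:h}, and then modify it in two steps.

\paragraph{The function $h$.}
By Cauchy--Schwarz, $|w_k-w_0/\sqrt\ell|^2\le2\ell\cdot Q(w)/(12\ell^2)$ for every $k\ge1$. Since $v-u=\ell^{-1/2}\sum_{k>\ell}(w_k-w_0/\sqrt\ell)$, we get $Q(w)\ge6(u-v)^2$. Next,
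$$(s+u-2v)^2+2(s+v-2u)^2=3(s-u)^2+6(u-v)^2.$$
Together with $t^2=t_+^2+(-t)_+^2$, this gives
\begin{equation}\label{eq:convex}
h(w,s)=\big[Q(w)-6(u-v)^2\big]+(s+u-2v)^2+\tfrac12(2u-s-4v)_+^2+2(s+v-2u)_+^2\ .
\end{equation}
The bracket is a nonnegative quadratic form. Hence $h$ is nonnegative, jointly convex, and $2$-strongly convex in $s$. Moreover, $h(sw^\circ,s)=0$ for $s\ge0$.

The three terms of $\psi$ have gradients with Lipschitz constants $12$, $21$ and $24$, so $\nabla\psi$ is $60$-Lipschitz. The functionals $u,v$ are orthonormal, and $\nabla Q$ is $96\ell^2$-Lipschitz. Thus $\nabla h$ is $160\ell^2$-Lipschitz in $(w,s)$ and $60$-Lipschitz in $s$. Differentiating,
\begin{align}
\partial_v\psi(u,v,s)&=4(2u-s-v)_+-4(2u-s-4v)_+\ ,\label{eq:dv}\\
\partial_s\psi(u,0,s)&=6(s-u)+3(2u-s)_+\ \ge\ 3s\ ,\label{eq:ds}\\
\partial_u\psi(0,0,s)&=-6s-6(-s)_+\ .\label{eq:du}
\end{align}
By \eqref{eq:dv}, $\partial_v\psi$ vanishes at $v=0$, and $v\,\partial_v\psi\ge0$ everywhere. With \eqref{eq:du}, this shows that $w=0$ minimizes $h(\cdot,s)$ whenever $s\le0$.

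\paragraph{Minimizing over a small box.}
Let $\delta_k=(2k+1)\delta$ and
$$\tilde h(w,s)=\min\big\{h(y,s):\ |y_k-w_k|\le\delta_k\ \text{ for }0\le k\le2\ell\big\}.$$
The function $\tilde h$ is convex, and $0\le\tilde h\le h$. If $y$ attains the minimum at $(w,s)$, then $h(\cdot+y-w,\cdot)$ lies above $\tilde h$ and touches it at $(w,s)$. It follows that $\tilde h$ is differentiable with $\nabla\tilde h(w,s)=\nabla h(y,s)$, and that its gradient is $160\ell^2$-Lipschitz. Since $\norm{y-w}\le(4\ell+1)\sqrt{2\ell+1}\,\delta\le9\ell^2\delta$,
\begin{equation}\label{eq:close}
\norm{\nabla\tilde h-\nabla h}\le1440\ell^4\delta\le\rho/2\qquad\text{everywhere.}
\end{equation}

We claim that $\tilde h$ has the first property in (d). Suppose $|w_k|\le\delta$ for all $k\ge i$, where $i\le\ell$. Drop the constraints on $y_k$ for $k>i$. The relaxed problem depends only on $w_0,\ldots,w_i$ and $s$. It has a minimizer $y$, because $\psi(u,v,s)\ge\psi(u,0,s)$ and $Q$ is coercive in the free coordinates. It suffices to show that $y$ satisfies the dropped constraints.

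Let $\zeta=y_i$ if $i\ge1$, and $\zeta=y_0/\sqrt\ell$ if $i=0$. For each $k>i$, the derivative of $h$ at $y$ vanishes in the direction that raises $y_k,\ldots,y_{2\ell}$ equally. Solving these equations gives
$$y_k=\zeta-\sigma r_k\quad(k>i),\qquad\text{where}\quad\sigma=\frac{\partial_v\psi}{24\ell^{5/2}},\qquad r_k=\sum_{m=i+1}^k\min\{\ell,\,2\ell+1-m\},$$
and $\partial_v\psi$ is evaluated at $(y,s)$. The sequence $r_i=0,r_{i+1},\ldots,r_{2\ell}$ is increasing and concave. In particular $r_{\ell+m}\ge(m/\ell)r_{2\ell}$, so the mean $\bar r$ of $r_{\ell+1},\ldots,r_{2\ell}$ satisfies $r_k\le2\bar r$ for all $k$. At $y$ we have $v=\sqrt\ell(\zeta-\sigma\bar r)$ and $\sigma v\ge0$. Hence $\sigma\bar r$ lies between $0$ and $\zeta$. Then $\sigma r_k$ lies between $0$ and $2\zeta$, and so $|y_k|\le|\zeta|\le\delta_i+\delta$. Therefore $|y_k-w_k|\le\delta_i+2\delta\le\delta_k$, which proves the claim.

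If all $|w_k|\le\delta$ and $s\le0$, then $y=0$ is feasible and optimal, so $\tilde h(w,s)=h(0,s)$.

\paragraph{Averaging in $s$.}
Define
$$B(w,s)=\frac1\rho\int_{s-\rho}^s\tilde h(w,t)\,dt\ .$$
Convexity, nonnegativity, the Lipschitz constant of the gradient, and both parts of (d) are inherited from $\tilde h$. For (a), note that
$$\nabla(\partial_sB)=\partial_s(\nabla B)=\frac{\nabla\tilde h(w,s)-\nabla\tilde h(w,s-\rho)}{\rho}\ .$$
The same quotient for $h$ has norm at most $60$, and its $s$-component is at least $2$. By \eqref{eq:close}, the two quotients differ by at most $1$ in norm. This proves (a).

For (b), the point $(sw^\circ,s)$ is a zero and a minimizer of $h$. Hence $\tilde h(sw^\circ,t)\le h(sw^\circ,t)\le30(s-t)^2$. For (c), we have $|v|\le\sqrt\ell\,\delta$, so \eqref{eq:ds} and \eqref{eq:close} give
$$\partial_s\tilde h(w,t)\ge3t-60\sqrt\ell\,\delta-\rho/2\ge3t-\rho\ .$$
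Averaging over $t\in[s-\rho,s]$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chain}}]
For $s\in S$ and $1\le j\le n$, we have $(-1)^{j+1}\partial\Gamma/\partial s_j=A_j(w,s)$, where
$$A_j(w,s)=\partial_sB(w^j,s_j)+\tau_j-F_j(s),\qquad F_j(s)=\beta_js_{j-1}-\beta_{j+1}s_{j+1}-\tfrac19(s_{j-3}-s_{j+3}).$$
The products of signals in \eqref{eq:chain} join indices of opposite parity. Therefore $\Gamma$ is jointly convex in $(w_{\rm odd},s_{\rm odd})$ and jointly concave in $(w_{\rm even},s_{\rm even})$. Saddle points of $\Gamma(w,\cdot)$ on $S$ exist, and they are the solutions of
\begin{equation}\label{eq:vi}
A_j(w,s)\,(s'_j-s_j)\ge0\qquad\text{for all $j$ and all }s'_j\in[0,a_j].
\end{equation}

\paragraph{Part (a).}
This part holds for any $\tau$. The linear part of $F$ is skew-symmetric. By Lemma~\ref{lem:block}(a), $A$ is thus $1$-strongly monotone in $s$ and $61$-Lipschitz in $w$. So \eqref{eq:vi} has a unique solution $s(w)$, and
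\begin{equation}\label{eq:slip}
\norm{s(w)-s(w')}\le61\norm{w-w'}.
\end{equation}
Maximizing over $s_{\rm even}$ preserves joint convexity in the odd variables, and minimizing over $s_{\rm odd}$ then leaves a convex function of $w_{\rm odd}$. Concavity in $w_{\rm even}$ follows in the same way after exchanging the minimum and the maximum.

With $s=s(w)$ and $s'=s(w')$, the saddle-point inequalities give
$$\Gamma(w',s'_{\rm odd},s_{\rm even})-\Gamma(w,s'_{\rm odd},s_{\rm even})\le\phi_0(w')-\phi_0(w)\le\Gamma(w',s_{\rm odd},s'_{\rm even})-\Gamma(w,s_{\rm odd},s'_{\rm even}).$$
By \eqref{eq:slip}, $\phi_0$ is therefore differentiable, and
\begin{equation}\label{eq:grad}
\nabla_{w^j}\phi_0(w)=(-1)^{j+1}\nabla_wB(w^j,s_j(w)).
\end{equation}
A player's gradient depends on the opponent's blocks only through $s(w)$. Hence \eqref{eq:smooth} holds with $H_{12}=61^2$ and $H_1=H_2=160\ell^2+61^2$. Finally, $\nabla_wB(0,0)=0$ by Lemma~\ref{lem:block}(d), so $\norm{\nabla\phi_0(0)}\le61\norm{s(0)}\le61\norm{a}$.

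\paragraph{Part (b).}
Let $w_*^j$ minimize $B(\cdot,a_j)+\frac{\mu_j}2\norm{\cdot}^2$, and set
$$b_j=\partial_sB(w_*^j,a_j),\qquad\tau_j=F_j(a)-b_j\ .$$
Then $A(w_*,a)=0$, so $s(w_*)=a$, and \eqref{eq:grad} shows that $w_*$ is the required stationary point.

By the choice of $\rho$, we have $30\rho^2\le\mu_ja_j^2/2$. Comparing $w_*^j$ with $a_jw^\circ$ and using Lemma~\ref{lem:block}(b) gives $\frac{\mu_j}2\norm{w_*^j}^2\le2\mu_ja_j^2$, that is, $\norm{w_*^j}\le2a_j$. The nonnegative convex function $(y,s)\mapsto B(y,s)+\frac{\mu_j}2\norm{y}^2$ has gradient $(0,b_j)$ at $(w_*^j,a_j)$. Its value at $(2a_jw^\circ,2a_j)$ is at most $7\mu_ja_j^2$. Hence $b_j\le7\mu_ja_j$. By parts (a) and (c) of Lemma~\ref{lem:block},
$$61\norm{w_*^j}\ge\partial_sB(0,a_j)-b_j\ge3a_j-4\rho-7\mu_ja_j\ge2.85\,a_j\ ,$$
and so $\norm{w_*^j}\ge a_j/22$.

We also need a lower bound on $\tau_j$. Note that $\gamma\le0.16$ and $8\mu_ja_j=\gamma e^{-\gamma j}/\sqrt{\mu_{j-1}}$. For $j\le n-3$,
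$$F_j(a)=\frac{e^{-\gamma j}}{\sqrt{\mu_{j-1}}}\Big(2\sinh\gamma-\tfrac29\sinh3\gamma\Big)\ge8\mu_ja_j\ .$$
For $j\ge n-2$ we have $\beta_j-\beta_{j+1}=1/3$, and so
$$F_j(a)\ge\Big(\frac13-\frac{e^{2\gamma}}9\Big)a_{j-1}\ge\frac{a_{j-1}}6\ge8\mu_ja_j\ .$$
In both cases $\tau_j\ge\mu_ja_j\ge4\rho$.

\paragraph{Part (c).}
Write $t=k\ell+i$ and $m=2k$, and let $w$ satisfy the hypothesis. Lemma~\ref{lem:block}(c) applies to every block after the $m$-th. Since $\tau_j\ge4\rho$,
\begin{equation}\label{eq:damp}
A_j(w,s)\ge3s_j-F_j(s)\qquad\text{for all }j>m\text{ and }s\in S.
\end{equation}
Let $S'=\{s\in S:s_j=0\text{ for }j>m+2\}$, and let $s$ be the saddle point of $\Gamma(w,\cdot)$ on $S'$. It satisfies \eqref{eq:vi} for $j\le m+2$. We check that it also does for the other indices.

For $j\in\{m+1,m+2\}$ we have $s_{j+3}=0$, and hence $F_j(s)\le s_{j-1}$. If $s_j>0$, then $A_j(w,s)\le0$, so \eqref{eq:damp} gives $s_j\le s_{j-1}/3$. The same bound is trivial if $s_j=0$. Consequently $s_{m+2}\le s_m/9$. For every $j\ge m+3$ it follows that
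$$F_j(s)\le s_{j-1}-\tfrac19s_{j-3}\le0\ .$$
By \eqref{eq:damp}, $A_j(w,s)\ge0$, which is \eqref{eq:vi} at $s_j=0$.

Thus $\phi_0(w)$ is the saddle value of $\Gamma(w,\cdot)$ on $S'$. The point $P_{t+1}w$ also satisfies the hypothesis, so the same is true for it. By Lemma~\ref{lem:block}(d), the functions $\Gamma(w,\cdot)$ and $\Gamma(P_{t+1}w,\cdot)$ coincide on $S'$: the first statement there covers blocks $m+1$ and $m+2$, and the second covers all later blocks.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We embed the chain in $\reals^d\times\reals^d$, choose its parameters, and then follow the algorithm.

\paragraph{The embedding.}
Let $R=2\norm{a}$. Fix a smooth, nondecreasing, concave function $\chi:[0,\infty)\to[0,3]$ that is the identity on $[0,2]$ and constant on $[4,\infty)$. Define $\pi(f)=R\,\chi(\norm{f}/R)f/\norm{f}$ and $\pi(0)=0$. The map $\pi$ is $1$-Lipschitz, has norm at most $3R$, and is the identity on the ball of radius $2R$. Its Jacobian is $\cO(1/R)$-Lipschitz, uniformly in $d$.

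Let $U_1,U_2$ be independent uniformly random matrices with $d$ rows and orthonormal columns. The columns of $U_1$ are indexed by the coordinates of the odd blocks, and those of $U_2$ by the coordinates of the even blocks. Let $w(f,x)$ have odd part $U_1^\top\pi(f)$ and even part $U_2^\top\pi(x)$.

By Lemma~\ref{lem:chain}(a), $\norm{\nabla\phi_0}=\cO(\ell^2R)$ on the range of this map. By the chain rule, $\phi_0(w(f,x))$ satisfies \eqref{eq:smooth} with $H_{12}=4000$ and $H_1=H_2=C_1\ell^2$, for an absolute constant $C_1$. Define
\begin{equation}\label{eq:final}
\phi(f,x)=\phi_0(w(f,x))+2C_1\ell^2\Big[(\norm{f}-R)_+^2-(\norm{x}-R)_+^2\Big]+\frac{\mu_1}2\norm{f}^2-\frac{\mu_2}2\norm{x}^2.
\end{equation}
The sum of the first two terms is convex in $f$ on $\{\norm{f}<2R\}$, where $\pi$ is the identity. It is locally convex on $\{\norm{f}>3R/2\}$, where the Hessian of $(\norm{f}-R)_+^2$ is at least $\frac23I$. Hence it is convex in $f$ everywhere, and similarly concave in $x$.

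So $\phi$ is $\mu_1$-strongly convex and $\mu_2$-strongly concave, and it satisfies \eqref{eq:smooth} with $H_1=H_2=C_0\ell^2$ and $H_{12}=C_0$, for an absolute constant $C_0\ge1$. Since $\norm{w_*}\le R$, Lemma~\ref{lem:chain}(b) shows that its saddle point is $z^*=(U_1w_{*,\rm odd},U_2w_{*,\rm even})$. In particular,
\begin{equation}\label{eq:zstar}
\norm{z^*}_\mu^2=\sum_{j=1}^n\mu_j\norm{w_*^j}^2\le4\sum_{j\ge1}e^{-2\gamma j}\le\frac2\gamma\ .
\end{equation}

\paragraph{The parameters.}
By rescaling $f$ and $x$, it suffices to build an instance whose three condition numbers are at most the given ones. We are thus free to choose $\mu_1,\mu_2$. Let $\omega=\sqrt{\kappa_1\kappa_2}/\kappa_{12}\ge1$ and
$$\ell=\lceil\sqrt\omega\,\rceil,\qquad\mu_1=C_0\ell^2/\kappa_1,\qquad\mu_2=C_0\ell^2/\kappa_2\ .$$
Then $\omega\le\ell^2\le4\omega$. The instance has own condition numbers $\kappa_1,\kappa_2$, and coupling condition number $\sqrt{\kappa_1\kappa_2}/\ell^2\le\kappa_{12}$. By \eqref{eq:regime}, $\mu_1,\mu_2\le4C_0/C$, which is at most $1/50$ if $C\ge200C_0$. Also, $\gamma\le32C_0/\kappa_{12}$. Set
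$$J=2\Big\lfloor\frac{\log(1/\epsilon)}{4\gamma}\Big\rfloor,\qquad n=J+\lceil1/\gamma\rceil,\qquad T=\frac{\ell J}2\ .$$
Under \eqref{eq:regime}, we have $\K\le4\sqrt\omega\,\kappa_{12}\le4\ell\kappa_{12}$. Therefore
$$T\ge\frac{\ell\log(1/\epsilon)}{8\gamma}\ge\frac{\K\log(1/\epsilon)}{1024\,C_0}\ ,$$
and it remains to show that $T$ queries are not enough. Let $D=n(2\ell+1)$ and $d=D+\lceil90(T+1)DR^2/\delta^2\rceil$. Since $e^{-2\gamma n}\ge\epsilon/e^3$, the numbers $T,D,R,1/\delta$, and hence $d$, are bounded by a fixed power of $\kappa_1\kappa_2/\epsilon$.

\paragraph{The progress of the algorithm.}
Fix the internal randomness of the algorithm, and regard its output as query number $T+1$. Consider an auxiliary run in which query $t$ is answered using \eqref{eq:final} with $\phi_0\circ P_t$ in place of $\phi_0$. This answer depends only on the query and on the columns indexed by $I_t$. Hence query $z_t$ of the auxiliary run is a function of the columns indexed by $I_{t-1}$.

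Given those columns, any other column is uniform on the unit sphere of a subspace of dimension at least $d-D$. The corresponding coordinate of $w(z_t)$ thus has second moment at most $9R^2/(d-D)$. By Markov's inequality and a union bound, with probability at least $9/10$,
\begin{equation}\label{eq:good}
\text{for all $t\le T+1$, every coordinate of $w(z_t)$ outside $I_{t-1}$ is less than $\delta$ in absolute value.}
\end{equation}
On this event, Lemma~\ref{lem:chain}(c) shows that $\phi_0$ and $\phi_0\circ P_t$ agree near $w(z_t)$ for every $t\le T$. All answers in the auxiliary run are then correct for $\phi$, so it coincides with the real run.

Let $\hat z=z_{T+1}$ and $\hat w=w(\hat z)$. The set $I_T$ consists of the first $J$ blocks. For $j>J$, \eqref{eq:good} gives $\norm{\hat w^j}\le\delta\sqrt{2\ell+1}\le\rho\le a_j/400$, and so $\norm{\hat w^j-w_*^j}\ge a_j/25$. The maps $U_1^\top\pi$ and $U_2^\top\pi$ are $1$-Lipschitz, and $w(z^*)=w_*$. Using \eqref{eq:zstar} and $\epsilon\le10^{-5}$,
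$$\norm{\hat z-z^*}_\mu^2\ge\sum_{j=J+1}^n\frac{\mu_ja_j^2}{625}\ge\frac{e^{-2\gamma n}}{625\,\gamma}\ge\frac{\epsilon}{1250\,e^3}\norm{z^*}_\mu^2>\epsilon^2\norm{z^*}_\mu^2\ .$$
Finally, $r=\norm{z^*}_\mu$ does not depend on $U_1,U_2$. Replacing $\phi(z)$ by $r^{-2}\phi(rz)$ preserves all five constants and makes $\norm{z^*}_\mu=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:acc}}]
Let $m=\lceil2\sqrt{H/\lambda}\rceil$, $\omega_i=\frac{2i}{m(m+1)}$ and $W_i=\sum_{k\le i}\omega_k$, so that $W_m=1$. Let $r(u)=\frac\lambda2\norm{u-g}^2$, and let $u_0=f_0$ minimize $\Psi_0=r$ over $\F$. For $i=1,\ldots,m$, define
\begin{align*}
c_i&=\frac{W_{i-1}f_{i-1}+\omega_iu_{i-1}}{W_i},& l_i(u)&=G(c_i)+\langle\nabla G(c_i),u-c_i\rangle,&\Psi_i&=\Psi_{i-1}+\omega_i(l_i+r),\\
u_i&=\arg\min_{u\in\F}\Psi_i(u),& f_i&=\frac{W_{i-1}f_{i-1}+\omega_iu_i}{W_i}\ .
\end{align*}
We claim that $\Psi_i(u_i)\ge W_i\,(G+r)(f_i)$. This is clear for $i=0$. By $\lambda$-strong convexity of $\Psi_{i-1}$, the induction hypothesis, $G\ge l_i$, and convexity of $r$,
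\begin{align*}
\Psi_i(u_i)&\ge\Psi_{i-1}(u_{i-1})+\frac\lambda2\norm{u_i-u_{i-1}}^2+\omega_i(l_i+r)(u_i)
\ge W_i\Big[(l_i+r)(f_i)+\frac{\lambda W_i}{2\omega_i^2}\norm{f_i-c_i}^2\Big].
\end{align*}
Since $\lambda W_i/\omega_i^2\ge\lambda m^2/4\ge H$, the claim follows from smoothness of $G$. The function $\Psi_m$ is $2\lambda$-strongly convex and at most $G+2r$. Hence, for all $p\in\F$,
$$(G+r)(f_m)+\lambda\norm{p-u_m}^2\le\Psi_m(p)\le G(p)+\lambda\norm{p-g}^2 .$$
The procedure returns $(f,g^+)=(f_m,u_m)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:play}}]
Fix $t$, and write $a=\norm{f_t-g_{t-1}}$, $a'=\norm{f'_t-g_{t-1}}$, $b=\norm{x_t-y_{t-1}}$ and $b'=\norm{x'_t-y_{t-1}}$. Apply Lemma~\ref{lem:acc} to the two calls of Player I, with comparators $f'_t$ and $f$:
\begin{align*}
\phi(f_t,y_{t-1})-\phi(f'_t,y_{t-1})&\le\lambda a'^2-\tfrac\lambda2a^2,\\
\phi(f'_t,x_t)-\phi(f,x_t)&\le3\lambda\big(\norm{f-g_{t-1}}^2-\norm{f-g_t}^2\big)-\tfrac{3\lambda}2a'^2 .
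\end{align*}
The prediction error $\phi(\cdot,x_t)-\phi(\cdot,y_{t-1})$ is $H_{12}b$-Lipschitz. Therefore
$$\phi(f_t,x_t)-\phi(f,x_t)\le3\lambda\big(\norm{f-g_{t-1}}^2-\norm{f-g_t}^2\big)-\tfrac\lambda2(a^2+a'^2)+H_{12}(a+a')b\ .$$
The function in the second call of Player II is convex, because $\phi(f_t,\cdot)$ is $\mu_2$-strongly concave. The same argument, together with $\frac12\norm{x'_t-x_t}^2\le b^2+b'^2$, gives
\begin{align*}
\phi(f_t,x)-\phi(f_t,x_t)+\tfrac{\mu_2}2\norm{x-x_t}^2\le{}&3\lambda\big(\norm{x-y_{t-1}}^2-\norm{x-y_t}^2\big)\\
&-\big(\tfrac\lambda2-\mu_2\big)(b^2+b'^2)+H_{12}(b+b')a\ .
\end{align*}
Now $(a+a')b+(b+b')a\le\frac32(a^2+a'^2+b^2+b'^2)$ and $\frac\lambda2-\mu_2=\frac32H_{12}$. When the two bounds are added, the terms in $a,a',b,b'$ thus have a nonpositive sum. Averaging over $t$ and applying Jensen's inequality proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
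Let $\theta=3\lambda/N\le\mu_2/24$, and define
$$V_k=\sup_{x\in\X}\Big\{\phi(f^k,x)+\frac{\mu_2}4\norm{x-x^k}^2\Big\},$$
which is finite by strong concavity. Fix $f\in\F$. In epoch $k$, apply Lemma~\ref{lem:play} with the comparator $(1-\alpha_k)f^{k-1}+\alpha_kf$. It differs from $g_0$ by $\alpha_k(f-p^{k-1})$, and from $g_N$ by $\alpha_k(f-p^k)$. Using convexity and
$$\theta\norm{x-x^{k-1}}^2\le\tfrac{\mu_2}{12}\norm{x-x^k}^2+\tfrac{\mu_2}{12}\norm{x^k-x^{k-1}}^2,$$
we obtain
$$V_k\le(1-\alpha_k)\phi(f^{k-1},x^k)+\tfrac{\mu_2}{12}\norm{x^k-x^{k-1}}^2+\alpha_k\phi(f,x^k)+\theta\alpha_k^2\big(\norm{f-p^{k-1}}^2-\norm{f-p^k}^2\big).$$
The recursion for $\alpha_k$ implies $\alpha_k\le2/(k+1)$ and $\sum_{i\le k}1/\alpha_i=1/\alpha_k^2$. For $k\ge2$ we have $1-\alpha_k\ge1/3$, so the first two terms on the right sum to at most $(1-\alpha_k)V_{k-1}$. Dividing by $\alpha_k^2$ and telescoping,
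\begin{equation}\label{eq:outer}
V_k\le\sum_{i=1}^k\frac{\alpha_k^2}{\alpha_i}\,\phi(f,x^i)+\frac{\alpha_k^2\mu_2}{12}\Big(\norm{x^1-x^0}^2+\norm{f-f^0}^2\Big).
\end{equation}
The weights in the sum add up to one. Strong convexity in $f$ has not been used so far.

Now take $f=f^*$, and let $\phi^*=\phi(z^*)$. We have $\phi(f^*,x^i)\le\phi^*-\frac{\mu_2}2\norm{x^i-x^*}^2$ and $\norm{x^1-x^0}^2\le2\norm{x^1-x^*}^2+2\norm{x^0-x^*}^2$. Since $\mu_1\le\mu_2$, \eqref{eq:outer} gives
$$V_k-\phi^*\le\frac{\alpha_k^2\mu_2}{6\mu_1}\norm{z^0-z^*}_\mu^2\ .$$
Taking $x=x^*$ in the definition of $V_k$ gives $V_k-\phi^*\ge\frac14\norm{(f^k,x^k)-z^*}_\mu^2$. Hence the distance to $z^*$ is at least halved after $k=\lceil4\sqrt{\mu_2/\mu_1}\rceil$ epochs.

Write $H=H_1=H_2\ge\mu_2$. The number of queries in these epochs is of order
\begin{equation}\label{eq:count}
\sqrt{\frac{\mu_2}{\mu_1}}\cdot\frac{\lambda}{\mu_2}\cdot\Big(1+\sqrt{\frac H\lambda}\Big)=\frac{\lambda+\sqrt{H\lambda}}{\sqrt{\mu_1\mu_2}}=\cO\Big(\kappa_{12}+\sqrt{\frac{HH_{12}}{\mu_1\mu_2}}+\sqrt{\frac H{\mu_1}}\Big)=\cO(\K).
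\end{equation}
Repeating $\lceil\log_2(1/\epsilon)\rceil$ times proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:cc}}]
For the upper bound, rescale so that $H_1=H_2=H$, and exchange the players if needed so that $R_1\ge R_2$. Put $\mu_i=\epsilon/R_i^2$, so that $\mu_1\le\mu_2\le H$. Starting from the origin, run $k=\lceil4R_1/R_2\rceil$ epochs of \eqref{eq:epoch} on $\phi(f,x)-\frac{\mu_2}2\norm{x}^2$, whose own smoothness constants are at most $2H$. By \eqref{eq:count}, this takes $\cO(\K)$ queries. Let $\hat f=f^k$ and $\hat x=\sum_i(\alpha_k^2/\alpha_i)x^i$. Inequality \eqref{eq:outer} for the regularized function gives, for all $f\in\F$ and $x\in\X$,
$$\phi(\hat f,x)-\phi(f,\hat x)\le\frac\epsilon2+\frac{\alpha_k^2\mu_2}{12}(R_1^2+R_2^2)\le\epsilon\ .$$

For the lower bound, let $\epsilon_0=10^{-5}$ and $\mu_i=2\epsilon/(\epsilon_0^2R_i^2)$. The resulting condition numbers are $\epsilon_0^2/2$ times those in the statement. They satisfy \eqref{eq:regime} if the latter do so with the constant $2C/\epsilon_0^2$. Take the distribution of Theorem~\ref{thm:lower} for accuracy $\epsilon_0$, and dilate it, as at the end of that proof, so that $\norm{z^*}_\mu^2=2\epsilon/\epsilon_0^2$. Then $\norm{f^*}\le R_1$ and $\norm{x^*}\le R_2$. For a small enough absolute constant $c'$, an algorithm making at most $c'\K$ queries has, with probability at least $9/10$, duality gap at least
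$$\phi(\hat f,x^*)-\phi(f^*,\hat x)\ge\tfrac12\norm{\hat z-z^*}_\mu^2>\tfrac12\epsilon_0^2\norm{z^*}_\mu^2=\epsilon\ .\qedhere$$
\end{proof}

\end{document}
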